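# A Simpler Proof of Accelerated Coordinate Descent Using a Random Comparison Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu, Qu, Richtárik and Yuan proved that accelerated coordinate descent needs only $O(\sum_i\sqrt{L_i/\sigma}\,\log\frac1\varepsilon)$ iterations when coordinate $i$ is drawn with probability proportional to $\sqrt{L_i}$. The usual proofs of this rate follow an unbiased gradient estimator through the update and balance its second moment against the decrease of the objective.

We give a shorter proof that uses an unbiased *point* instead. We evaluate one parabola at a random point of the sampled coordinate line, and then take the mean of that point. The resulting inequality gives both the strongly convex and the non-strongly convex theorem in a few lines. The proof is self-contained and covers the original algorithms, with their original parameters and rates, in every $\mathsf L_\beta$ norm.

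## 1 Introduction

Accelerated coordinate descent is a standard tool for large convex problems, and its convergence has been explained in several ways. It solves

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is convex and its $i$-th partial derivative is $L_i$-Lipschitz along coordinate $i$. This paper revisits the method `NU_ACDM` of Allen-Zhu, Qu, Richtárik and Yuan [2]. We reprove their main result, Theorem 5.1, and its non-strongly convex counterpart, Theorem 6.1. Both keep their numbers here.

**Random Gradients vs. Random Points.** An accelerated method holds two vectors $y,z$ and takes a step from $x=(1-\tau)y+\tau z$. With full gradients, a short classical analysis compares the outcome with the point $(1-\tau)y+\tau x^*$, where $x^*$ is a minimizer; see Tseng [15]. A coordinate step, however, only competes with points on one line through $x$, and that line generally misses the desired point.

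The usual remedy is to treat $\nabla_if(x)\mathbf e_i/p_i$ as an estimator of $\nabla f(x)$. Even in its most direct form, this argument has four stages:

1. Expand the squared distance from the new $z$ to $x^*$.
2. Compute the mean of the cross term.
3. Match the quadratic term with the decrease of $f$.
4. Split the remaining inner product into a part for $y$ and a part for $x^*$.

We replace these stages by one substitution. The sampled line contains a random point *whose mean* is $(1-\tau)y+\tau x^*$, and we compare the step with that point. This costs nothing, because we evaluate only the tangent plane of $f$ there, and a plane commutes with expectations.

### 1.1 The Euclidean Norm Case

If coordinate $i$ is drawn with probability $p_i$, the comparison point is

$$x-\frac{\tau\,(z-x^*)_i}{p_i}\,\mathbf e_i .$$

The formula also explains the sampling rule. The factor $1/p_i$ is needed to get the right mean. The parabola that bounds $f$ on the line squares this factor and multiplies it by $L_i$. Distances in coordinate $i$ are therefore weighted by $L_i/p_i^2$, and these weights are equal exactly when $p_i\propto\sqrt{L_i}$.

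### 1.2 The $\mathsf L_\beta$-Norm Case

For the norm with weights $L_i^\beta$, the same requirement gives $p_i\propto L_i^{(1-\beta)/2}$. Nothing else changes, so we treat all $\beta\in[0,1]$ together.

Strong convexity needs no separate analysis of the coordinate step either. An iteration of the strongly convex algorithm is a step of the non-strongly convex one, followed by averaging $z$ with $x$. Convexity of the squared norm accounts for the averaging. Thus one lemma replaces the seven of [2]. Table 1 compares the closest proofs.

| Proof | Cases | Tools for one iteration |
|---|---|---|
| Allen-Zhu et al. [2] | both, separately | gradient estimator, mirror-step optimality, three-point identities, Young's inequality |
| Qu and Richtárik [13, §3] | non-strongly convex | virtual update of all coordinates, expected smoothness bound, expansion of a square, expectation identity relating two norms |
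| Nesterov and Stich [10] | both, for a variant | expansion of the squared distance, cancellation against descent, two coupled weight sequences |
| Siegel [14] | strongly convex, for a variant | gradient estimator, expansion of an energy over three substeps |
| this paper | both | one parabola, the mean of one point, convexity of the squared norm |

Table 1: Proofs of the rate with square-root sampling. All of them also use the (strong) convexity of $f$.

## 2 Applications

**Empirical Risk Minimization.** We analyze the algorithms of [2] unchanged, so the guarantees derived there for dual empirical risk minimization follow from our proof as well.

**Linear Systems.** The Kaczmarz objective is strongly convex only modulo a null space, a point for which [2] refers to Lee and Sidford [8]. Our proof covers this case once $x^*$ is taken to be the minimizer nearest to $z$; see Remark 5.3.

## 3 Other Related Work

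Accelerated coordinate descent is due to Nesterov [9] and was developed further in [6, 8]. Nesterov and Stich [10] also obtained the rate with square-root sampling. The proof in [2] uses linear coupling [1], as does its extension to minibatches [7]. Other approaches use Lyapunov functions [14, 16], duality gaps [4], extragradient steps [3], Poisson clocks [5] and computer-assisted design [12]. A recent treatment of random subspaces [11] works with moment bounds on the gradient estimator. Several of these papers cover settings more general than ours.

The closest earlier argument is that of Qu and Richtárik [13, Lemmas 3.1 and 3.2]. After an application of convexity, our Lemma 5.2 becomes their one-step recursion for a single sampled coordinate. It is also equivalent to [2, Lemma 6.3]. Our potentials are the standard ones, as in [2]. What we contribute is the derivation by a random comparison point, and the reduction of the strongly convex algorithm to that same inequality.

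The ingredients have precedents. Writing a quadratic model in vertex form is the simplest case of the three-point property used in [15]. Trial steps scaled by $1/p_i$ appear in the analysis of non-accelerated dual coordinate ascent [17]. Convexity of the squared norm is used in [9, 10] on an average formed *before* the gradient step. We average *after* the step, which keeps the strong convexity parameter out of the lemma.

## 4 Notations

Let $f\colon\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, with a minimizer $x^*$. The subscript $i$ denotes a coordinate, while $k$ and $T$ count iterations. We write $\mathbf e_i$ for a unit coordinate vector and $\nabla_if$ for the scalar partial derivative. The tangent plane of $f$ at $x$ is the affine function

$$\ell_x(v)=f(x)+\langle\nabla f(x),v-x\rangle .$$

Convexity says that $\ell_x\le f$.

**Definition 4.1.** The function $f$ is *coordinate-wise smooth* with parameters $L_1,\dots,L_n>0$ if $|\nabla_if(x+s\mathbf e_i)-\nabla_if(x)|\le L_i|s|$ for all $x,s,i$.

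Integrating along the line gives

$$f(x-s\mathbf e_i)\le\ell_x(x-s\mathbf e_i)+\frac{L_i}{2}s^2 . \tag{4.1}$$

**Definition 4.2.** For a fixed $\beta\in[0,1]$, put

$$\|v\|^2=\sum_iL_i^\beta v_i^2,\qquad S=\sum_iL_i^{(1-\beta)/2},\qquad p_i=\frac{L_i^{(1-\beta)/2}}{S}.$$

For $\sigma>0$, the function $f$ is *$\sigma$-strongly convex* if

$$\ell_x(v)+\frac\sigma2\|v-x\|^2\le f(v)\quad\text{for all }x,v. \tag{4.2}$$

In [2], our $\|\cdot\|$, $S$ and $\sigma$ are written $\|\cdot\|_{\mathsf L_\beta}$, $S_{(1-\beta)/2}$ and $\sigma_\beta$. The choice of probabilities enters the proof through the identity

$$L_i/p_i^2=S^2L_i^\beta . \tag{4.3}$$

The symbol $\mathbb E_i$ averages over the current coordinate $i\sim p$, with all earlier draws fixed.

## 5 NU_ACDM in the Strongly Convex Case

We first recall the method.

> **Algorithm 1** (`NU_ACDM` [2]).
> Set $\tau=\dfrac{2}{1+\sqrt{4S^2/\sigma+1}}$, $\ \eta=\dfrac1{\tau S^2}$ and $y_0=z_0=x_0$.
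> For $k=0,\dots,T-1$, draw a fresh $i\sim p$ and set
>
> $$\begin{aligned}x_{k+1}&=(1-\tau)y_k+\tau z_k,\\ y_{k+1}&=x_{k+1}-\frac1{L_i}\nabla_if(x_{k+1})\,\mathbf e_i,\\ z_{k+1}&=\frac1{1+\eta\sigma}\Big(z_k+\eta\sigma x_{k+1}-\frac{\eta}{p_iL_i^\beta}\nabla_if(x_{k+1})\,\mathbf e_i\Big).\end{aligned}$$
>
> Return $y_T$.

**Theorem 5.1.** *Let $\beta\in[0,1]$, and let $f$ be coordinate-wise smooth and $\sigma$-strongly convex. For every $T\ge0$, Algorithm 1 satisfies*

$$\mathbb E[f(y_T)]-f(x^*)\le2(1-\tau)^T\big(f(x_0)-f(x^*)\big).$$

Comparing (4.1) with (4.2) gives $\sigma\le L_i^{1-\beta}\le S^2$. Hence $1/\tau\le1+S/\sqrt\sigma\le2S/\sqrt\sigma$, and $O(\frac S{\sqrt\sigma}\log\frac1\varepsilon)$ iterations reduce the expected error by a factor $\varepsilon$.

### 5.1 Proof from One Lemma

Given $y,z\in\mathbb R^n$ and $\tau\in(0,1]$, a *basic step* draws $i\sim p$ and computes

$$x=(1-\tau)y+\tau z,\qquad \delta=\frac{\nabla_if(x)}{L_i},\qquad y^+=x-\delta\,\mathbf e_i,\qquad z^+=z-\frac{p_i}{\tau}\,\delta\,\mathbf e_i .$$

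The following lemma, proved in Section 5.2, uses only smoothness.

**Lemma 5.2.** *For every fixed $u\in\mathbb R^n$, a basic step satisfies*

$$\mathbb E_i\Big[f(y^+)+\frac{\tau^2S^2}2\|z^+-u\|^2\Big]\le(1-\tau)\,\ell_x(y)+\tau\,\ell_x(u)+\frac{\tau^2S^2}2\|z-u\|^2 .$$

*Proof of Theorem 5.1.* The definitions of $\tau$ and $\eta$, together with (4.3), give $0<\tau<1$ and

$$\tau^2S^2=(1-\tau)\sigma,\qquad \frac1{1+\eta\sigma}=1-\tau,\qquad \frac\eta{p_iL_i^\beta}=\frac{p_i}{\tau L_i}.$$

So iteration $k$ takes a basic step from $(y_k,z_k)$ and then sets

$$y_{k+1}=y^+,\qquad z_{k+1}=(1-\tau)z^++\tau x .$$

Subtract a constant so that $f(x^*)=0$, and let $\Phi_k=f(y_k)+\frac\sigma2\|z_k-x^*\|^2$. Then

$$\begin{aligned}
\mathbb E_i[\Phi_{k+1}]
&\overset{\text{①}}\le\mathbb E_i\Big[f(y^+)+\frac{(1-\tau)\sigma}2\|z^+-x^*\|^2\Big]+\frac{\tau\sigma}2\|x-x^*\|^2\\
&\overset{\text{②}}\le(1-\tau)\Big(\ell_x(y_k)+\frac\sigma2\|z_k-x^*\|^2\Big)+\tau\Big(\ell_x(x^*)+\frac\sigma2\|x-x^*\|^2\Big)\\
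&\overset{\text{③}}\le(1-\tau)\,\Phi_k .
\end{aligned}$$

Step ① is convexity of the squared norm. Step ② is Lemma 5.2 with $u=x^*$. Step ③ holds because $\ell_x\le f$ and the second bracket is at most $f(x^*)=0$ by (4.2).

Therefore $\mathbb E[f(y_T)]\le\mathbb E[\Phi_T]\le(1-\tau)^T\Phi_0$. Finally, $\ell_{x^*}\equiv0$, so (4.2) gives $\Phi_0\le2f(x_0)$. ∎

### 5.2 Proof of the Missing Lemma

*Proof of Lemma 5.2.* Fix $i$. The parabola $q(s)=\ell_x(x-s\mathbf e_i)+\frac{L_i}2s^2$ has its vertex at $\delta$, so $q(s)=q(\delta)+\frac{L_i}2(s-\delta)^2$. By (4.1), $f(y^+)\le q(\delta)$. Hence, for every $s$,

$$f(y^+)+\frac{L_i}2\big((s-\delta)^2-s^2\big)\le\ell_x(x-s\mathbf e_i).$$

Choose $s=\tau(z-u)_i/p_i$, so that $s-\delta=\tau(z^+-u)_i/p_i$. Since $z^+$ and $z$ agree outside coordinate $i$, identity (4.3) turns the inequality into

$$f(y^+)+\frac{\tau^2S^2}2\big(\|z^+-u\|^2-\|z-u\|^2\big)\le\ell_x\Big(x-\frac{\tau(z-u)_i}{p_i}\,\mathbf e_i\Big).$$

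Now average over $i$. The point on the right has mean $x-\tau(z-u)=(1-\tau)y+\tau u$, and $\ell_x$ is affine. ∎

This completes the proof of Theorem 5.1.

**Remark 5.3** (Linear systems). Let $Aw=b$ be a consistent system with nonzero rows $a_i$ and least-norm solution $w^*$. Take $\beta=0$ and $f(v)=\frac12\|A^\top v-w^*\|_2^2$, which equals $\frac12\|A^\top v\|_2^2-\langle b,v\rangle$ up to a constant. Here $L_i=\|a_i\|_2^2$. Let $\sqrt\sigma$ be the least nonzero singular value of $A$, and let $d(v)$ be the distance from $v$ to the affine space of minimizers. Then $d^2$ is convex, $f\ge\frac\sigma2d^2$, and every minimizer $u$ satisfies $\ell_x(u)=-f(x)\le-\frac\sigma2d(x)^2$.

Apply Lemma 5.2 with $u$ the minimizer nearest to $z_k$, and note that $d(z^+)\le\|z^+-u\|$. Steps ①–③ then hold with $d(\cdot)$ in place of $\|\cdot-x^*\|$. Consequently

$$\mathbb E\|A^\top y_T-w^*\|_2^2\le2(1-\tau)^T\|A^\top x_0-w^*\|_2^2,\qquad \frac1\tau\le1+\frac{\sum_i\|a_i\|_2}{\sqrt\sigma},$$

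which gives the iteration bound of [2, Theorem 2.3].

## 6 NU_ACDM in the Non-Strongly Convex Case

Without strong convexity, the method omits the averaging and lets $\tau$ decrease.

> **Algorithm 2** (`NU_ACDM`$^{\rm ns}$ [2]).
> Set $y_0=z_0=x_0$. For $k=0,\dots,T-1$, let $\tau_k=\dfrac2{k+2}$ and $\eta_{k+1}=\dfrac1{\tau_kS^2}$, draw a fresh $i\sim p$, and set
>
> $$\begin{aligned}x_{k+1}&=(1-\tau_k)y_k+\tau_kz_k,\\ y_{k+1}&=x_{k+1}-\frac1{L_i}\nabla_if(x_{k+1})\,\mathbf e_i,\\ z_{k+1}&=z_k-\frac{\eta_{k+1}}{p_iL_i^\beta}\nabla_if(x_{k+1})\,\mathbf e_i .\end{aligned}$$
>
> Return $y_T$.

**Theorem 6.1.** *Let $\beta\in[0,1]$, and let $f$ be convex and coordinate-wise smooth. For every $T\ge1$, Algorithm 2 satisfies*

$$\mathbb E[f(y_T)]-f(x^*)\le\frac{2S^2\|x_0-x^*\|^2}{(T+1)^2}.$$

### 6.1 Convergence Analysis

*Proof of Theorem 6.1.* By (4.3), iteration $k$ is a basic step with parameter $\tau_k$. Put

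$$\Delta_k=\mathbb E[f(y_k)]-f(x^*)\ge0,\qquad R_k=2S^2\,\mathbb E\|z_k-x^*\|^2\ge0 .$$

Apply Lemma 5.2 with $u=x^*$ and use $\ell_x\le f$. Subtracting $f(x^*)$, taking expectations and multiplying by $(k+2)^2$ gives

$$(k+2)^2\Delta_{k+1}+R_{k+1}\le k(k+2)\Delta_k+R_k .$$

For $k=0$ the right side is $R_0$. For $k\ge1$ it is at most $(k+1)^2\Delta_k+R_k$, which is the left side of the preceding inequality. By induction, $(T+1)^2\Delta_T\le R_0$. ∎
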